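\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\snr}{\mathtt{snr}}
\newcommand{\mmse}{\mathtt{mmse}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The Velocity of the Compressive Sensing Wave\\ near Threshold at High Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formula of El-Khatib and Macris for the velocity of a spatially coupled wave involves the unknown shape of the wave, and for compressive sensing its numerator diverges as the noise vanishes. We determine the velocity under state evolution when the noise tends to zero, the measurement ratio $\delta$ decreases to the MMSE dimension $\rho$, and the coupling width tends to infinity, with $\ln(\delta/\rho)\ln\snr$ tending to a positive or infinite limit. The answer is explicit and involves no profile. Without noise it is asymptotic to $\ln(\delta/\rho)/\lambda_*$, where $\lambda_*$ is the exponential tilt that moves the coupling window by a relative entropy determined by the prior. The proof uses no traveling-wave ansatz. It covers all continuous positive windows, and all priors with $s\,\mmse(s)=\rho+O(s^{-\gamma})$ and a positive potential barrier, including Bernoulli--Gaussian priors. For the latter, as $\rho\to0$, the noiseless coefficient $1/\lambda_*$ is of order $\rho^2$ for the uniform window, while its supremum over windows is asymptotic to $1/(2\ln(1/\rho))$.
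\end{abstract}

\section{Introduction}
Spatial coupling originates in coding theory \cite{FZ} and was brought to compressive sensing in \cite{KP,KMSSZ}. Combined with approximate message passing, it recovers a signal from noiseless measurements at any ratio $\delta$ above the information dimension of the prior \cite{DJM}. Recovery starts at a seed and spreads along the chain, so the number of iterations is governed by the velocity of a wave.

Traveling waves were constructed for symmetric windows in \cite{KRU}, and bounds on the velocity appear in \cite{KRU,AST}. For the Curie--Weiss chain, a gradient expansion gives an approximate velocity proportional to the standard deviation of the window \cite{CFMZ}. For a general scalar system with update functions $f,g$ and potential $U_s$, El-Khatib and Macris \cite{EM,EM2} assume a soliton $X(z-vt)$, replace a time difference by a derivative, and obtain
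\begin{equation}\label{eq:EM}
v\approx\frac{U_s(x_{\rm bad})-U_s(x_{\rm good})}{\int g'(X(z))X'(z)^2\,\dd z}.
\end{equation}
For compressive sensing, Caltagirone and Zdeborov\'a \cite{CZ} found numerically that asymmetric windows are faster. They also found that narrow windows leave a gap to the optimal threshold for very sparse signals, roughly independent of the noise, and they left its explanation open.

We ask what replaces \eqref{eq:EM} when the noise is turned off. For $\delta$ between the MMSE dimension $\rho$ and the algorithmic threshold, the numerator grows like $(\delta-\rho)\ln\snr$. Yet no wave can advance by more than one window per iteration. The answer therefore depends on the denominator, that is, on the unknown profile.

Theorem~\ref{thm:main} answers the question as $\delta\downarrow\rho$, for wide windows and under Assumption~A below on the prior. The prior enters through one number $C$ and the window through its Laplace transform. To our knowledge, sharp asymptotics for this velocity were not known, even heuristically. The mechanism is that the noiseless recursion becomes scale invariant at small error. The wave has a long tail $e^{\lambda z}$, which shrinks by a factor $\rho/\delta$ per iteration and hence moves at velocity $\ln(\delta/\rho)/\lambda$. A conservation law across the front selects $\lambda$.

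In Section~\ref{sec:app} we optimize the asymptotic velocity over windows. We also show that a uniform window of width $W<e^C$ leaves a gap to $\rho$ at every noise level. For sparse Bernoulli--Gaussian signals $e^C$ is of order $\rho^{-2}$, which accounts for a gap of the kind seen in \cite{CZ}. All results concern the state evolution recursion.

\section{Preliminaries}
\subsection{State Evolution and Potential Function}
Let $S$ have finite variance, and let $\mmse(s)$ be the minimum mean-squared error in estimating $S$ from $Y_s=\sqrt s\,S+N$, where $N$ is an independent standard Gaussian. Logarithms are natural, $1/0=\infty$, and $\mmse(\infty)=0$.

\emph{Assumption A.} For some $\rho>0$ and $\gamma\in(0,1]$ we have $s\,\mmse(s)=\rho+O(s^{-\gamma})$ as $s\to\infty$, and
\begin{equation}\label{eq:C}
C\triangleq\sup_{s>0}\int_s^\infty\Big(\frac{\mmse(r)}{\rho}-\frac1r\Big)\dd r>0 .
\end{equation}
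This assumption is in force throughout. The number $\rho$ is the MMSE dimension \cite{WV}. The supremum is attained on a compact set, whose largest element we call $s_0$.

A \emph{window} is a probability density $w$ that is continuous on $[0,1]$ and positive on $[0,1)$. It need not be symmetric. For a finite width $W$, let $\mu_W$ be the probability measure with weights proportional to $w(j/W)$ at the points $j/W$, $0\le j<W$. The continuum limit is $\mu_\infty(\dd u)=w(u)\dd u$. With $\mu=\mu_W$ and $\sigma^2=1/\snr\in[0,1]$, the coupled recursion of \cite{EM,YJNP} is
\begin{equation}\label{eq:SE}
x(z,t+1)=\int\mu(\dd u)\,\mmse\Big(\frac1{\theta(z-u,t)}\Big),\qquad
\frac1{\theta(y,t)}=\int\frac{\mu(\dd u)}{\sigma^2+x(y+u,t)/\delta}.
\end{equation}
Here $z\in\mathbb R$ is measured in windows. A profile on $\mathbb Z/W$ is regarded as a step function.

We work with the effective noise $\theta$. Put
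\[
\kappa=\ln(\delta/\rho),\qquad F_0(\theta)=\mmse(1/\theta)/\rho,\qquad \Phi(\theta)=\sigma^2+e^{-\kappa}F_0(\theta),
\]
and for $\psi\ge0$ define
\begin{equation}\label{eq:A}
q(z)=\int\mu(\dd u)\,\psi(z-u),\qquad \cA_\mu[\psi](y)=\Big(\int\frac{\mu(\dd u)}{q(y+u)}\Big)^{-1}.
\end{equation}
Then $\theta(\cdot,t+1)=\cA_\mu[\Phi(\theta(\cdot,t))]$. The operator $\cA_\mu$ preserves order, commutes with translations and with multiplication by positive constants, and fixes every exponential. Its value at $y$ depends only on $\psi$ restricted to $[y-1,y+1]$.

For a continuous function $F$ let
\[
G_F(a,b)=\int_a^b\Big(\frac{F(r)}r-1\Big)\frac{\dd r}r,
\]
and write $G_F(b)=G_F(0,b)$ when this converges. Then $C=\max G_{F_0}$. By the identity $\frac{\dd}{\dd s}I(S;Y_s)=\frac12\mmse(s)$ of \cite{GSV}, the function $-\rho G_{F_0}$ is, up to a constant, the uncoupled potential at $\delta=\rho$, $\sigma=0$. This potential tends to a plateau as $\theta\to0$, and $\rho C$ is the barrier from its minimum up to the plateau.

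\subsection{Velocity and Tilted Windows}
Let $\theta_{\rm good}\le\theta_{\rm bad}$ be the smallest and largest fixed points of $\Phi$. They correspond to $x_{\rm good}\le x_{\rm bad}$ through $\theta=\sigma^2+x/\delta$. A measurable initial profile with values in $[0,\mmse(0)]$ is \emph{admissible} if
\[
\limsup_{z\to-\infty}x(z,0)\le x_{\rm good},\qquad \liminf_{z\to+\infty}x(z,0)\ge x_{\rm bad}.
\]
This includes the seeded step from $0$ to $\mmse(0)$. Fix a level $0<\xi<\mmse(s_0)$ and set
\[
z_t=\inf\{z:x(z,t)>\xi\},\qquad v_-=\liminf_{t\to\infty}z_t/t,\qquad v_+=\limsup_{t\to\infty}z_t/t .
\]
For a soliton joining $x_{\rm good}<\xi$ to $x_{\rm bad}>\xi$, both numbers equal its velocity.

Finally, define
\[
\Lambda(\lambda)=\ln\int_0^1w(u)e^{-\lambda u}\dd u,\qquad D(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda).
\]
Thus $D(\lambda)$ is the relative entropy of the tilted window $w(u)e^{-\lambda u-\Lambda(\lambda)}$ with respect to $w$. We have $D(0)=0$ and $D'(\lambda)=\lambda\Lambda''(\lambda)>0$ for $\lambda>0$. Also $D(\infty)=\infty$, because the tilted window concentrates at a point of $\mu_\infty$-measure zero. Hence there is a unique $\lambda_*>0$ with
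\begin{equation}\label{eq:lambda}
D(\lambda_*)=C .
\end{equation}

\section{Velocity at High Signal-to-Noise Ratio}
\subsection{Statement of main result}
\begin{theorem}\label{thm:main}
Fix a prior satisfying Assumption A and a window $w$. Consider a sequence of systems with admissible initial profiles and parameters $\delta_n>\rho$, $\snr_n\le\infty$, $W_n\le\infty$, such that
\[
\kappa_n=\ln(\delta_n/\rho)\to0,\qquad W_n\to\infty,\qquad \kappa_n\ln\snr_n\to\tau\in(0,\infty].
\]
Then $v_-/\kappa_n$ and $v_+/\kappa_n$ both converge to $c(\tau)$. Here $c(\infty)=1/\lambda_*$, and for finite $\tau$ the number $c(\tau)$ is the unique $c<1/\lambda_*$ such that
\begin{equation}\label{eq:main}
\int_0^{\lambda_*}\frac{\lambda\Lambda''(\lambda)}{1-c\lambda}\,\dd\lambda=\tau .
\end{equation}
\end{theorem}

The left side of \eqref{eq:main} increases from $0$ to $\infty$ as $c$ runs over $(-\infty,1/\lambda_*)$, and equals $C$ at $c=0$. So the wave recedes for $\tau<C$ and advances for $\tau>C$. As $\tau$ grows, its velocity saturates at the noiseless value $\ln(\delta/\rho)/\lambda_*$. No relation between $W_n$ and $\kappa_n$ is required. We do not claim a rate of convergence, or uniformity in the prior or the window.

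\subsection{Derivation of main result}
We use comparison with traveling upper and lower barriers, in the tradition of \cite{FM,Wein}. Each barrier is a stationary front glued to a slowly varying tail. The letter $K$ denotes positive constants that may change from line to line.

\subsubsection{A conservation law}
For nondecreasing $\psi\ge0$, let $q$ be as in \eqref{eq:A} and let $\theta=\cA_\mu[\psi]$. If $q$ is locally Lipschitz and $q(a)>0$, put
\begin{equation}\label{eq:E}
E(a)=\ln\frac{\theta(a)}{q(a)}-\int\mu(\dd u)\int_a^{a+u}\psi(z-u)\frac{q'(z)}{q(z)^2}\,\dd z .
\end{equation}
This quantity is unchanged when $\psi$ is multiplied by a positive constant. By monotonicity,
\begin{equation}\label{eq:Eup}
E(a)\le\ln\frac{\theta(a)}{q(a)}\le\ln\frac{\psi(a+1)}{\psi(a-1)} .
\end{equation}
For $\mu=\mu_\infty$ and $\psi=e^{\lambda y}$ we have $q=e^{\Lambda(\lambda)}\psi$ and $\theta=\psi$. Substitution gives $E\equiv D(\lambda)$.

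The next lemma is a form of the principle of \cite{KRU} that the potential along a spatial fixed point is determined locally by the profile. The same translation invariance underlies \eqref{eq:EM}.

\begin{lemma}\label{lem:cons}
Let $\mu$ be any probability measure on $[0,1]$. Let $\psi\ge0$ be bounded and nondecreasing, with $q$ locally Lipschitz and $q(a)>0$. If $F$ is continuous and $\psi\ge F(\theta)$ on $(a,\infty)$, then
\[
E(a)\ge G_F(\theta(a),\theta(\infty)).
\]
Equality holds if $\psi=F(\theta)$ on $(a,\infty)$.
\end{lemma}
\begin{IEEEproof}
The double integral in \eqref{eq:E} is locally Lipschitz in $a$, with derivative almost everywhere
\[
\psi(a)\int\mu(\dd u)\frac{q'(a+u)}{q(a+u)^2}-\frac{q'(a)}{q(a)}=\frac{\psi\theta'}{\theta^2}-\frac{q'}q .
\]
Hence $-E'=(\psi/\theta-1)\theta'/\theta$. Integrate this, using $\theta'\ge0$ and $E(\infty)=0$.
\end{IEEEproof}

Until the end of the proof of Proposition~\ref{prop:front} we take $\mu=\mu_\infty$ and write $\cA=\cA_\mu$. In this case $q$ is automatically locally Lipschitz, since $q(z')-q(z)\le\|w\|_\infty\psi(z')(z'-z)$ for $z<z'$.

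\begin{lemma}\label{lem:cont}
Let $\psi_j\ge0$ be nondecreasing and locally uniformly bounded, and let $\psi_j\to\psi$ almost everywhere. Then $\theta_j\to\theta$ everywhere, and $E_j\to E$ on $\{q>0\}$. Moreover $\theta$ is continuous, and it vanishes where $q$ does.
\end{lemma}
\begin{IEEEproof}
We have $q_j\to q$ locally uniformly, and $q_j'\to q'$ weak-$*$ in $L^\infty$ on bounded intervals. If $q(a)>0$, this gives $\theta_j(a)\to\theta(a)$. The double integral in \eqref{eq:E} equals $\int_a^{a+1}k_jq_j'/q_j^2$, where $k_j(z)=\int_{z-1}^aw(z-y)\psi_j(y)\dd y$ converges uniformly. So $E_j(a)\to E(a)$.

If $q(a)=0$, then $q(a+u)\le Ku$. As $w(0)>0$, this forces $\theta(a)=0$, and $\theta_j(a)\to0$ by Fatou's lemma. Continuity follows by taking the $\psi_j$ to be translates of $\psi$.
\end{IEEEproof}

\subsubsection{The scale-invariant equation}
Extend $w$ by zero, and where $q(z)>0$ put
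\[
\pi(y,z)=w(z-y)\psi(y)/q(z).
\]
Then $\int\pi\,\dd y=1$ and $\int\pi\,\dd z=\psi(y)/\theta(y)$. Thus $\psi=\cA[\psi]$ says that $\pi$ is doubly stochastic, and $\cA$ is one step of Sinkhorn's scaling \cite{Sink} of the kernel $w(z-y)$. A standard cutoff argument identifies the solutions that we need.

\begin{lemma}\label{lem:liou}
Suppose that $\psi>0$ is nondecreasing on $\mathbb R$, that $\psi(y+1)/\psi(y)$ is bounded, and that $\cA[\psi]=\psi$. Then $\psi(y)=\psi(0)e^{\lambda y}$ for some $\lambda\ge0$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:cont}, $\psi$ is continuous. Fix $h\in(0,1]$ and let $\tilde\pi(y,z)=\pi(y+h,z+h)$. Then $\tilde\pi=\pi e^r$ with $r=d_1(y)-d_2(z)$, where
\[
d_1(y)=\ln\frac{\psi(y+h)}{\psi(y)},\qquad d_2(z)=\ln\frac{q(z+h)}{q(z)}
\]
are bounded. Let $\chi(y)=(1-|y|/R)_+$. Since $\pi$ and $\tilde\pi$ have the same marginals,
\[
\iint(\tilde\pi-\pi)\,r\,\chi(y)^2=\iint(\tilde\pi-\pi)\,d_2(z)\big(\chi(z)^2-\chi(y)^2\big).
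\]
Put $A_R=\iint\pi r^2\chi(y)^2$. The left side is at least $A_R/K$, because $r$ is bounded. On the right, $|\tilde\pi-\pi|\le K\pi|r|$. On the support of $\pi$ the last factor is at most $2\chi(y)/R+R^{-2}$ in absolute value, and it vanishes for $|y|>R+1$. The Cauchy--Schwarz inequality gives
\[
A_R\le K\big(\sqrt{A_R/R}+1/R\big).
\]
So $A_R\to0$ as $R\to\infty$, and $r=0$ on the strip $0<z-y<1$. Hence $d_1$ is constant for every $h$, and $\ln\psi$ is affine.
\end{IEEEproof}

\subsubsection{The stationary front}
Let $\mathcal F$ be the class of bounded, continuous, nondecreasing $F:[0,\infty)\to[0,\infty)$ such that $F(\theta)=\theta(1+O(\theta^\gamma))$ at zero and $C_F\triangleq\max G_F>0$. It contains $F_0$. Define $\lambda_F>0$ by $D(\lambda_F)=C_F$.

\begin{proposition}\label{prop:front}
For $F\in\mathcal F$ there is a continuous nondecreasing $\theta:\mathbb R\to(0,\infty)$ with $\theta=\cA[F(\theta)]$, such that $\theta(-\infty)=0$ and $\theta(\infty)$ maximizes $G_F$. As $a\to-\infty$, $\theta(a+y)/\theta(a)\to e^{\lambda_Fy}$ locally uniformly in $y$.
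\end{proposition}
\begin{IEEEproof}
\emph{Step 1: construction.} Let $b$ maximize $G_F$, so that $F(b)=b$. Fix $\theta_0\in(0,b)$ with $G_F\le C_F/2$ on $[0,\theta_0]$. For $j>1/\theta_0$, consider the map that sends $\psi$ to the function equal to
\[
1/j\ \text{ on }(-\infty,0),\qquad \max\{1/j,F(\cA[\psi])\}\ \text{ on }[0,j],\qquad b\ \text{ on }(j,\infty).
\]
It is an order-preserving map of the set of nondecreasing functions with values in $[1/j,b]$ into itself. Its iterates from the constant $b$ decrease to a fixed point $\psi_j$. Since $\psi_j\ge F(\theta_j)$ on $(0,\infty)$, Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:Ej}
E_j+G_F(\theta_j)\ge C_F\quad\text{on }(0,\infty).
\end{equation}
Choose $y_j\ge-1$ with $\theta_j(y_j)=\theta_0$. By \eqref{eq:Eup} and \eqref{eq:Ej}, $\psi_j(a+1)\ge e^{C_F/2}\psi_j(a-1)$ for $0<a<y_j$. Therefore $y_j=O(\ln j)$, and $j-y_j\to\infty$.

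By Helly's theorem, along a subsequence $\psi_j(\cdot+y_j)\to\psi$ pointwise and $y_j\to y_\infty\in[-1,\infty]$. Let $\theta=\cA[\psi]$. Then $\psi=0$ to the left of $-y_\infty$. By Lemma~\ref{lem:cont}, $\psi=F(\theta)$ to the right of $-y_\infty$, and $\theta(0)=\theta_0$.

Put $y_*=\inf\{\psi>0\}\ge-y_\infty$. Then $\{q>0\}=(y_*,\infty)$ and $y_*<0$. On this set \eqref{eq:Ej} passes to the limit, while Lemma~\ref{lem:cons} gives $E+G_F(\theta)=G_F(\theta(\infty))\le C_F$. So $\theta(\infty)$ is a maximizer, and
\begin{equation}\label{eq:first}
E+G_F(\theta)=C_F\quad\text{on }(y_*,\infty).
\end{equation}
In particular,
\begin{equation}\label{eq:grow}
\psi(a+1)\ge e^{C_F/2}\psi(a-1)\quad\text{for }y_*<a<0.
\end{equation}
Both $\psi$ and $\theta$ tend to zero at $y_*$. This follows from \eqref{eq:grow} if $y_*=-\infty$, and from Lemma~\ref{lem:cont} otherwise.

\emph{Step 2: the decay is at most exponential.} For $a>y_*$ define the flux
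\[
J(a)=\iint_{y<a<z}\pi(y,z)\,\dd y\,\dd z\in(0,1].
\]
The marginals of $\pi$ give $J(a')-J(a)=\int_a^{a'}(\psi/\theta-1)$. Hence $|J'|\le K\psi^\gamma$ on $(y_*,0)$.

For large integers $k$, the set $I_k=\{e^{-k-1}\le\psi\le e^{-k}\}$ is a compact interval in $(y_*,0)$. Let $a_k$ be its midpoint and $\ell_k>0$ its length. By \eqref{eq:grow}, $\ell_k\le L$ for some $L\ge1$. Put $h=\ell_k/(4L)$ and $w_0=\min_{[0,1/2]}w$. For $a_k<z<a_k+h$, the contribution of $y<a_k$ to $q(z)$ is at least $w_0he^{-k-1}$, and that of $y>a_k$ is at most $\|w\|_\infty he^{-k}$. So $\int_{y<a_k}\pi(y,z)\dd y\ge1/K$. Integrating over these $z$ gives $\ell_k\le KJ(a_k)$. Consequently
\[
|J(a)-J(a_k)|\le Ke^{-\gamma k}J(a_k)\quad\text{for }a\in I_k .
\]
The oscillations of $\ln J$ over the $I_k$ are thus summable. Consecutive intervals intersect, so $J\ge J_0>0$ on some interval $(y_*,a_0]$.

Now take $h=J_0/4$ and $a\in(y_*,a_0]$. For $z>a+2h$ we have $q(z)\ge w_0h\,\psi(a+h)$. Therefore
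\[
J_0\le J(a)\le2h+\frac{\psi(a)}{w_0h\,\psi(a+h)},
\]
which gives $\psi(a+h)\le K\psi(a)$. If $y_*$ were finite, letting $a\downarrow y_*$ would give $\psi(y_*+h)=0$, a contradiction. So $y_*=-\infty$, and $\theta=\cA[F(\theta)]$ on $\mathbb R$.

\emph{Step 3: the exponent.} Let $a_j\to-\infty$. By Step 2, the functions $\psi(a_j+\cdot)/\psi(a_j)$ are locally uniformly bounded away from zero and infinity. Since $\theta/\psi\to1$ at $-\infty$, Lemma~\ref{lem:cont} shows that each subsequential pointwise limit satisfies the hypotheses of Lemma~\ref{lem:liou}. It is therefore $e^{\lambda y}$ for some $\lambda\ge0$. By Lemma~\ref{lem:cont} and \eqref{eq:first},
\[
D(\lambda)=\lim E(a_j)=C_F,
\]
so $\lambda=\lambda_F$. Pointwise convergence of monotone functions to a continuous limit is locally uniform.
\end{IEEEproof}

\subsubsection{The slowly varying tail}
We return to the sequence in Theorem~\ref{thm:main} and drop the index $n$. The symbol $o(\cdot)$ refers to $n\to\infty$. In logarithmic variables put
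\[
\cL_\mu[\phi]=\ln\cA_\mu[e^\phi],\qquad \cT\phi=\cL_\mu[\ln\Phi(e^\phi)],
\]
so that $\ln\theta(\cdot,t+1)=\cT\ln\theta(\cdot,t)$. The operator $\cL_\mu$ preserves order, commutes with adding constants, and fixes affine functions.

Let $\Lambda_\mu(\lambda)=\ln\int e^{-\lambda u}\mu(\dd u)$. For all real $\lambda,\beta$,
\begin{equation}\label{eq:taylor}
\big|\cL_\mu[\lambda y+\tfrac12\beta y^2](0)-\beta\Lambda_\mu''(\lambda)\big|\le\beta^2 .
\end{equation}
Indeed, the first term is $\varphi(\beta)=-\ln\int\mu(\dd u)e^{-A_u(\beta)}$, where
\[
A_u(\beta)=\ln\int\mu(\dd u')e^{\lambda(u-u')+\beta(u-u')^2/2}.
\]
We have $\varphi(0)=0$. Next, $\varphi'(0)$ is the mean of $(u-u')^2/2$ for two independent samples of the tilted measure, which is $\Lambda_\mu''(\lambda)$. Finally, $\varphi''$ is an average of $A_u''$ minus a variance of $A_u'$. As $A_u'\in[0,\frac12]$ and $A_u''\in[0,\frac1{16}]$, we get $|\varphi''|\le\frac1{16}$, and \eqref{eq:taylor} follows.

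From here on, upper signs refer to upper barriers and lower signs to lower barriers.

\begin{lemma}\label{lem:tail}
Fix $c\in\mathbb R$, $\eta>0$ and $-\infty\le r_0<0<r_1$. Let $Z$ be nondecreasing on $(r_0,r_1)$, with bounded Lipschitz derivative, $Z(0)=0$ and $Z'(0)=\lambda_0>0$. Suppose that
\begin{equation}\label{eq:ode}
\pm\big[1-cZ'-\Lambda''(Z')Z''\big]\ge\eta\quad\text{almost everywhere.}
\end{equation}
Put $\alpha=\gamma\lambda_0/2$ and
\begin{equation}\label{eq:Q}
Q(y)=p+Z(\kappa y)/\kappa\mp\zeta e^{\alpha y}.
\end{equation}
For every sufficiently small $\zeta>0$ there is $p_0$ such that, for each $p\le p_0$ and all large $n$,
\[
\pm\big[Q(y-c\kappa)+\kappa-\cL_\mu[\ln F_0(e^Q)](y)\big]\ge\eta\kappa/2\qquad\text{for }r_0/\kappa+1<y\le2 .
\]
\end{lemma}
\begin{IEEEproof}
Write $\ell=Z'(\kappa y)$ and $m=\zeta e^{\alpha y}$. The estimates below are uniform in $y$. Their constants do not depend on $\zeta\le1$, nor on $p$ once it is sufficiently negative.

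We have $Q'(y)=\ell+O(m)$. By \eqref{eq:ode}, on $[y-1,y+1]$ the function $Q''$ is bounded above (respectively below) by a number
\[
\beta=\kappa\,\frac{1-c\ell\mp\eta}{\Lambda''(\ell)}\mp\alpha^2e^{-\alpha}m+O(\kappa^2).
\]
On compact sets, $\Lambda_\mu''\to\Lambda''$ uniformly and $\Lambda''$ is bounded away from zero. Comparing $Q$ with a quadratic and using \eqref{eq:taylor}, we obtain a constant $c_1>0$ such that
\[
\pm\big[Q(y)+\kappa(1-c\ell)-\cL_\mu[Q](y)\big]\ge\eta\kappa+c_1m-Km^2-o(\kappa+m).
\]
Next, $Z(r)\le\max\{\lambda_0r/2,-c_2\}$ for $r\le0$ and some $c_2>0$. So on $[y-1,y+1]$,
\[
|\ln F_0(e^Q)-Q|\le Ke^{\gamma Q}\le Ke^{\gamma p}m/\zeta+o(\kappa).
\]
Finally, $Q(y-c\kappa)=Q(y)-c\kappa\ell+o(\kappa+m)$. The expression in the lemma is therefore at least
\[
(\eta-o(1))\kappa+\big(c_1-K\zeta-Ke^{\gamma p}/\zeta-o(1)\big)m .
\]
Choose $\zeta$, then $p$, then $n$.
\end{IEEEproof}

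\subsubsection{Proof of Theorem~\ref{thm:main}}
Fix $c<c(\tau)$ for the upper sign, or $c>c(\tau)$ for the lower sign, and put $v=c\kappa$. For large $n$ we construct a function $\phi$ with
\begin{equation}\label{eq:bar}
\pm\big[\phi(y-v)-\cT\phi(y)\big]\ge0 .
\end{equation}
When the value $-\infty$ occurs, \eqref{eq:bar} is read as an inequality between its two terms. We may assume $|v|\le1$.

\emph{Step 1: tails.} In each of three cases we choose $\lambda_0$ with $\pm(\lambda_0-\lambda_*)>0$ and a function $Z$. We then check that $Q$ in \eqref{eq:Q} satisfies \eqref{eq:bar} for all $y\le2$, with $\zeta,p,n$ as in Lemma~\ref{lem:tail}.

(a) \emph{Upper sign.} Choose $\lambda_0>\lambda_*$ and $\eta>0$ such that $1-c\lambda-\eta>0$ on $[0,\lambda_0]$ and
\[
\tau'\triangleq\int_0^{\lambda_0}\frac{\lambda\Lambda''(\lambda)}{1-c\lambda-\eta}\,\dd\lambda<\tau .
\]
Solve \eqref{eq:ode} with equality, from $Z(0)=0$ and $Z'(0)=\lambda_0$. Going backwards, $Z'$ reaches zero at a finite point. Changing variables to $\lambda=Z'$ shows that $Z=-\tau'$ there. Extend $Z$ to the left by this constant. As $\eta<1$, \eqref{eq:ode} holds with $r_0=-\infty$.

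Now $\inf_{y\le3}Q=-\tau'/\kappa+O(1)$. Since $\tau'<\tau$, we have $\sigma^2e^{-Q}=o(\kappa)$ uniformly. Thus $\ln\Phi(e^Q)=\ln F_0(e^Q)-\kappa+o(\kappa)$, and Lemma~\ref{lem:tail} gives \eqref{eq:bar}.

(b) \emph{Lower sign, $\tau<\infty$.} It suffices to treat $c<1/\lambda_*$. Choose $0<\lambda_0<\lambda_*$ and $\eta>0$ with
\[
\tau'\triangleq\int_0^{\lambda_0}\frac{\lambda\Lambda''(\lambda)}{1-c\lambda+\eta}\,\dd\lambda>\tau .
\]
Construct $Z$ as in (a), and let $r_0$ be the point where $Z'$ reaches zero. Since $\Phi\ge e^{-\kappa}F_0$, Lemma~\ref{lem:tail} gives \eqref{eq:bar} for $y>r_0/\kappa+1$. For the remaining $y$,
\[
Q(y-v)\le-\tau'/\kappa+O(1)<\ln\sigma^2\le\cT Q(y).
\]

(c) \emph{Lower sign, $\tau=\infty$.} Choose $\lambda_0\in(1/c,\lambda_*)$, and put
\[
\eta=(c\lambda_0-1)/2,\qquad Z(r)=\lambda_0r-\tfrac\eta2\big(\min\{r+1,0\}\big)^2 .
\]
As $\Lambda''\le\frac14$, Lemma~\ref{lem:tail} applies with $r_0=-2$. Within distance one of any $y\le1-2/\kappa$ we have $Q'\ge\lambda_0$, $Q''\ge-\eta\kappa$ and $e^{\gamma Q}=o(\kappa)$. Comparison with the tangent line at $y$ gives
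\[
\cT Q(y)\ge Q(y)-\kappa(1+\eta/2+o(1))\ge Q(y)-c\lambda_0\kappa\ge Q(y-v).
\]

To allow initial profiles that vanish on a half-line, we truncate $Q$. Since $Q'(-\infty)=\infty$ and $\mu([0,v/2])>0$, we can choose $y_1<-3/\kappa$ such that
\[
vQ'/2\ge1-\ln\mu([0,v/2])\quad\text{on }(-\infty,y_1+1].
\]
Redefine $Q=-\infty$ on $(-\infty,y_1)$. Only $y\in[y_1+v,y_1+1]$ needs a new check. For nondecreasing $\psi$ we have $\cA_\mu[\psi](y)\ge q(y)\ge\mu([0,v/2])\psi(y-v/2)$. So for these $y$,
\[
\cT Q(y)\ge\ln\mu([0,v/2])+Q(y-v/2)-1\ge Q(y-v).
\]

\emph{Step 2: fronts.} For small $\epsilon>0$ let $F^-=F_0/(1+\epsilon F_0)$ and $F_1=F_0(1+\epsilon F_0)$. Since $\int_0^\infty F_0(r)^2r^{-2}\dd r<\infty$, both $G_{F^-}$ and $G_{F_1}$ are uniformly within $O(\epsilon)$ of $G_{F_0}$. In particular, for small $\epsilon$ every maximizer $b$ of $G_{F^-}$ satisfies $\mmse(1/b)>\xi$.

Put $M=1+\sup F_1$, which bounds $\theta(\cdot,0)$, and let
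\[
F^+(\theta)=F_1(\theta)+\nu\min\{1,(\theta-M)_+\}.
\]
The maximum of $G_{F^+}$ over $[M,\infty)$ is continuous and unbounded in $\nu\ge0$, and is at most $C_{F_1}$ at $\nu=0$. Choose $\nu$ to make it equal to $C_{F_1}+\epsilon$. Then all maximizers of $G_{F^+}$ exceed $M$.

We have $F^\pm\in\mathcal F$, $F^-<F_0<F^+$ on $(0,\infty)$, and $\lambda_{F^\pm}\to\lambda_*$ as $\epsilon\to0$. Fix $\epsilon$ so small that $\pm(\lambda_0-\lambda_{F^\pm})>0$. Let $P$ be the logarithm of any fixed translate of the front given by Proposition~\ref{prop:front} for $F^\pm$, and let $b^\pm=e^{P(\infty)}$.

On $[-3,\infty)$, $P$ is bounded and uniformly continuous. Since $\Phi\to F_0$ uniformly, on this set
\[
\pm[\ln F^\pm(e^P)-\ln\Phi(e^P)]\ge\epsilon'
\]
for some $\epsilon'>0$ and all large $n$. Weak convergence of $\mu$ to $\mu_\infty$ gives $\cL_\mu[\ln F^\pm(e^P)]\to P$ uniformly on $[-2,\infty)$. Also $P(\cdot-v)\to P$ uniformly there. Hence $P$ satisfies \eqref{eq:bar} for all $y\ge-2$ when $n$ is large.

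\emph{Step 3: gluing.} First fix $\zeta$ small. Then choose the translate $P$ with its origin so far in the tail that $p\triangleq P(0)\le p_0$ and $|P(y)-p-\lambda_{F^\pm}y|\le\zeta$ on $[-3,3]$. On that interval $Q(y)=p+\lambda_0y+O(\zeta)+o(1)$. So, for $\zeta$ small and $n$ large, $\pm(P-Q)$ is positive on $[-3,-1]$ and negative on $[1,3]$.

Let $\phi=Q$ on $(-\infty,-1]$ and $\phi=P$ on $[1,\infty)$. On $[-3,3]$ let $\phi=\min\{P,Q\}$ for the upper sign and $\phi=\max\{P,Q\}$ for the lower sign. These definitions agree where they overlap.

For each $y$, either $\phi(y-v)=Q(y-v)$ and $y\le2$, or $\phi(y-v)=P(y-v)$ and $y\ge-2$. On $[y-1,y+1]$, $\phi$ lies below (respectively above) the function $Q$ or $P$ in question. Since $\cT$ preserves order and has range one, \eqref{eq:bar} holds on all of $\mathbb R$.

\emph{Step 4: comparison.} For the upper barrier, $\theta_1=e^{\inf\phi}=e^{-\tau'/\kappa+O(1)}$ satisfies $\Phi(\theta_1)=e^{-\kappa+o(\kappa)}\theta_1<\theta_1$. Hence $\theta_{\rm good}<\theta_1$. Also $b^+>M$. So $\ln\theta(y,0)\le\phi(y+A)$ for some $A$, and by induction
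\[
\ln\theta(y,t)\le\phi(y+A-vt).
\]
For large $n$ we have $e^{\phi(-\infty)}<\xi$. As $\mmse(1/\theta)\le\theta$, \eqref{eq:SE} shows that $z_t-vt$ is bounded below in $t$. Thus $v_-\ge c\kappa$.

For the lower barrier, $F_0(b^-)>F^-(b^-)=b^-$. So $\Phi(b^-)>b^-$ and $\theta_{\rm bad}>b^-$ for large $n$. With $p$ sufficiently negative, $\sup\phi=\ln b^-$. Near $-\infty$ we have $\phi\le\ln\sigma^2$, whereas $\theta(\cdot,0)\ge\sigma^2$ everywhere. So a translate of $\phi$ lies below $\ln\theta(\cdot,0)$, and
\[
\ln\theta(y,t)\ge\phi(y-A-vt)
\]
for some $A$. As $\mmse(1/b^-)>\xi$, $z_t-vt$ is bounded above in $t$. Thus $v_+\le c\kappa$.

Letting $c$ tend to $c(\tau)$ from each side completes the proof. \hfill$\blacksquare$

\section{Applications}\label{sec:app}
\subsection{The Fastest Window}
In the noiseless limit of Theorem~\ref{thm:main}, the fastest window is the one with the smallest $\lambda_*$. Put
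\[
k(\lambda)=\frac{\lambda}{e^\lambda-1},\qquad D_{\max}(\lambda)=k(\lambda)-1-\ln k(\lambda).
\]
The function $D_{\max}$ increases strictly from $0$ to $\infty$. It is the known maximal relative entropy between two laws whose log-likelihood ratio has range $\lambda$ \cite{DDR}. We include the short argument.

\begin{proposition}\label{prop:opt}
The infimum of $\lambda_*$ over all windows is the solution $\lambda_{\rm opt}$ of $D_{\max}(\lambda_{\rm opt})=C$. As $C\to\infty$ we have $\lambda_{\rm opt}\sim C$, whereas the uniform window has $\lambda_*\sim e^{C+1}$.
\end{proposition}
\begin{IEEEproof}
Let $T=e^{-\lambda u}\in[e^{-\lambda},1]$, with $u$ drawn from the window, and let $\bar T=\mathbb E[T]$. By convexity $T\ln T\le-k(1-T)$, with $k=k(\lambda)$. Hence
\[
D(\lambda)=\frac{\mathbb E[T\ln T]}{\bar T}-\ln\bar T\le k-\frac k{\bar T}-\ln\bar T\le D_{\max}(\lambda).
\]
This gives $\lambda_*\ge\lambda_{\rm opt}$. Both inequalities are equalities for the law of $u$ on $\{0,1\}$ with $\bar T=k$, and this law is a weak limit of windows. So for each $\lambda>\lambda_{\rm opt}$ some window has $D(\lambda)>C$, that is, $\lambda_*<\lambda$.

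The asymptotics follow from $D_{\max}(\lambda)\sim\lambda$ and, for the uniform window,
\[
D(\lambda)=\ln\frac{\lambda}{1-e^{-\lambda}}-1+k(\lambda).
\]
\end{IEEEproof}

For large $C$ the extremal law puts very little mass at $u=0$. In other words, each measurement should see the undecoded side only weakly. This agrees with the asymmetric designs found empirically in \cite{KMSSZ,CZ}. The optimization here is performed after the limit in Theorem~\ref{thm:main}, and the two-point law is not itself a window.

\subsection{Windows of Finite Width}
Theorem~\ref{thm:main} allows $W$ to grow arbitrarily slowly, so without noise a fixed width serves for all $\delta>\rho$. The conservation law bounds that width from below.

\begin{proposition}\label{prop:fin}
Fix a prior satisfying Assumption A and a window, and let the initial profile be admissible.
\begin{enumerate}
\item There is $W_0<\infty$, depending only on the prior and the window, such that $x(z,t)\to0$ for every $z$ whenever $\sigma=0$, $W\ge W_0$ and $\delta>\rho$.
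\item Suppose that $W$ is finite and $\mu_W(\{0\})>e^{-C}$. For the uniform window this means $W<e^C$. Then there are $\delta_W>\rho$ and $\xi_W>0$, independent of $\snr$, with the following property. For $\rho<\delta<\delta_W$, the profile stays above $\xi_W$ on a fixed half-line for all $t$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) Take $\sigma=0$ and $c=1/(2\lambda_*)$. The upper barrier exists eventually along every sequence with $\kappa\to0$ and $W\to\infty$. It therefore exists whenever $\kappa\le\kappa_0$ and $W\ge W_0$, for suitable $\kappa_0,W_0$. It gives
\[
\theta(\cdot,t)\le\theta_2\triangleq e^{p-\tau'/\kappa}\quad\text{on }(-\infty,c\kappa t-A]
\]
for some $A$. After reducing $\kappa_0$, we have $\Phi(\theta)\le e^{-\kappa/2}\theta$ on $[0,\theta_2]$. So $j$ further iterations give $\theta\le e^{-j\kappa/2}\theta_2$ on $(-\infty,c\kappa t-A-j]$. This proves the claim for $\kappa\le\kappa_0$. Increasing $\delta$ decreases $\Phi$, so the bounds for $\kappa_0$ cover all larger $\kappa$.

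2) Put $m=\mu_W(\{0\})$. Since $\ln(1/m)<C$, we can choose $\theta_1>0$, $\kappa_1>0$ and a Lipschitz nondecreasing $F$ with $0\le F\le e^{-\kappa_1}F_0$ and
\[
\max_{b\ge\theta_1}G_F(\theta_1,b)>\ln(1/m).
\]
A maximizer $b$ exceeds $\theta_1$ and satisfies $F(b)=b$. Let
\[
\psi_0(y)=b\min\{1,y_+\},\qquad \vartheta_t=\cA_\mu[\psi_t],\qquad \psi_{t+1}=\min\{\psi_0,F(\vartheta_t)\}.
\]
Each $\psi_t$ is nondecreasing and equals $b$ far to the right. It is Lipschitz, because a weighted harmonic mean of finitely many nonnegative variables is Lipschitz. The sequence decreases in $t$, so $\psi_t\ge\psi_{t+1}=F(\vartheta_t)$ on $[1,\infty)$.

By \eqref{eq:A}, $q_t\ge m\vartheta_t$. If $\vartheta_t(a)=\theta_1$ for some $a\ge1$, then Lemma~\ref{lem:cons} and \eqref{eq:Eup} give
\[
G_F(\theta_1,b)\le E(a)\le\ln(1/m),
\]
a contradiction. By continuity, $\vartheta_t>\theta_1$ on $[1,\infty)$ for all $t$.

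For $\kappa<\kappa_1$ and any $\sigma$ we have $\Phi>F$ on $(0,\infty)$, and hence $\theta_{\rm bad}>b$. After a translation, $\Phi(\theta(\cdot,0))\ge\psi_0$. By induction $\Phi(\theta(\cdot,t))\ge\psi_t$, so $\theta(\cdot,t+1)\ge\vartheta_t$. Take $\delta_W=\rho e^{\kappa_1}$ and $\xi_W=\mmse(1/\theta_1)$.
\end{IEEEproof}

\subsection{Bernoulli--Gaussian Signals}
Let $S$ be the product of a standard Gaussian and an independent Bernoulli variable $B$ of mean $\rho\in(0,1)$. This is the example of \cite{EM}. Write $h_2$ for the binary entropy in nats.

\begin{proposition}\label{prop:BG}
This prior satisfies Assumption A with $\gamma=1/4$. Moreover
\[
C=\max_{s>0}\Big\{\frac2\rho H(B|Y_s)-\ln\Big(1+\frac1s\Big)\Big\},\qquad
\frac{2h_2(\rho)}\rho-1\le C\le\frac{2h_2(\rho)}\rho .
\]
\end{proposition}
\begin{IEEEproof}
Let $p_i(y)$ be the joint density of $B=i$ and $Y_s=y$. Conditioning on $B$ gives
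\[
\mmse(s)=\frac\rho{1+s}+\frac s{(1+s)^2}\int y^2\frac{p_0p_1}{p_0+p_1}\,\dd y .
\]
Now $p_0p_1/(p_0+p_1)\le\sqrt{p_0p_1}$ and $p_1\le(1+s)^{-1/2}$, while $p_0$ is a fixed multiple of a Gaussian density. So the integral is $O(s^{-1/4})$. Likewise the error probability $\int\min\{p_0,p_1\}$ tends to zero, so $H(B|Y_s)\to0$ by Fano's inequality.

We have $I(S;Y_s)=I(B;Y_s)+\frac\rho2\ln(1+s)$. By the identity of \cite{GSV}, the integral in \eqref{eq:C} therefore equals the expression in braces. It is positive for large $s$, because then $H(B|Y_s)\ge\int\min\{p_0,p_1\}\ge s^{-1/2}/K$.

The upper bound on $C$ is immediate. At $s=1$ the expression equals $\frac2\rho(h_2(\rho)-I(S;Y_1))$, and $2I(S;Y_1)\le\ln(1+\rho)\le\rho$. This gives the lower bound.
\end{IEEEproof}

Thus $C=2\ln(1/\rho)+O(1)$ as $\rho\to0$. By Proposition~\ref{prop:opt}, the noiseless coefficient $1/\lambda_*$ is of order $\rho^2$ for the uniform window, while its supremum over windows is asymptotic to $1/(2\ln(1/\rho))$. By Proposition~\ref{prop:fin}, a uniform window needs width at least of order $\rho^{-2}$ to work for all $\delta>\rho$.

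For the sparsity $\rho=0.1$ used in \cite{EM}, Proposition~\ref{prop:BG} gives $5.50<C<6.51$. The uniform window then has $\lambda_*>660$, whereas $\lambda_{\rm opt}<10$. In the noiseless limit of Theorem~\ref{thm:main}, reshaping the window without widening it can therefore multiply the velocity by more than $66$. At this sparsity, every uniform window with $W\le244$ leaves a gap to $\delta=\rho$, however small the noise.

\end{document}
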